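# CONTINUOUS ERROR BOUNDS UNDER SECOND-ORDER CONDITIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a lower semicontinuous function on a Hilbert space. Wu and Ye showed that directions of negative curvature give an error bound with exponent $1/2$ for $f(x)\le 0$. We extend their theorem from points to continuous families. Under a condition $d_m^2f\le -c$ on an explicit test set, a continuous family of approximate solutions, with continuous residual bound $\tau$ and metric parameter space of dimension at most $m$, lies within $\sqrt{\kappa\tau}$ of a continuous family of exact solutions. Here $\kappa>1/c$, and neither this range nor the dimension can be improved in general. On open sets the condition is also necessary when affine perturbations are allowed. For $m=0$ it is the condition of Wu and Ye. For $C^2$ functions it bounds the $(m+1)$th minimax value of the Hessian. For locally weakly convex functions on $R^n$ it follows from pointwise negative curvature on subspaces of dimension $m+1$.

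**Key words.** error bounds, continuous selections, second-order subderivatives, proximal subgradients, Morse index, retractions

**AMS subject classifications.** 49J52, 90C26, 90C31, 54C65

## 1. Introduction.

Throughout, $X$ is a real Hilbert space and $f:X\to(-\infty,+\infty]$ is lower semicontinuous (l.s.c.). We write $S:=\{x:f(x)\le0\}$, $d_S$ for the distance to $S$, and $t_+:=\max\{t,0\}$. An error bound $d_S^2(x)\le\kappa f(x)_+$ corrects approximate solutions one at a time. Suppose instead that $K$ is a metric space and that $g:K\to X$ and $\tau:K\to[0,+\infty)$ are continuous with $f(g(z))\le\tau(z)$. We say that $(g,\tau)$ has a *continuous error bound* with constant $\kappa$ if some continuous $s:K\to S$ satisfies

$$\|s(z)-g(z)\|^2\le\kappa\tau(z)\quad\text{for all }z\in K. \tag{1}$$

This does not follow from an ordinary error bound. For instance, (1) turns a path with $\tau=0$ at its ends into a feasible path with the same ends.

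Our starting point is the second-order theorem of Wu and Ye [20, Theorem 3.1]. Let $\mu>0$, $0<r_0\le+\infty$, and $0<\epsilon\le r_0^2/(8\mu)$. Suppose that

$$\liminf_{h\to0,\ h\neq0}\frac{f(x+h)-f(x)-\langle\xi,h\rangle}{\|h\|^2}\le-\frac2\mu \tag{2}$$

whenever $x\in B(x_0,r_0)$, $0<f(x)<\epsilon$, and $\xi$ is a proximal subgradient at $x$ with $\|\xi\|^2\le8\epsilon/\mu$. Their theorem gives $d_S^2\le2\mu f_+$ on $B(x_0,r_0/2)\cap\{f<\epsilon\}$.

Related second-order conditions, also covering certain non-Hilbert settings, are due to Huang and Ng [13] and He and Sun [12]. For the first-order theory, including Hölder bounds, see [2, 7, 14]. These results estimate distances from single points. Continuous deformations with linear estimates are available under first-order conditions on the weak slope [6, 8], and local implicit function theorems at degenerate points of smooth systems hold under 2-regularity [1]. Fang and Ghoussoub [11] deform finite-dimensional families along negative directions of a Hölder continuous Hessian in order to lower a maximum; see also [4]. To our knowledge, no earlier result derives (1) from negative curvature of an l.s.c. function.

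The paper has three aims. Section 2 defines a subderivative $d_m^2f$ for $m$-dimensional families and computes it for $m=0$ and for $C^2$ functions. Section 3 shows that it characterizes continuous error bounds that persist under affine perturbations, with the optimal range of constants. The case $m=0$ gives the theorem above with $\mu/2$ in place of $2\mu$. For continuous $f$, the case $m=\infty$ gives a retraction onto $S$ satisfying the error bound. For $m\ge1$ the definition of $d_m^2f$ involves nearby points, so section 4 gives a pointwise criterion. That criterion requires finite $m$, local weak convexity and, in infinite dimensions, a compact set of directions.

We use the following notation. Open and closed balls are $B(x,r)$ and $\overline B(x,r)$, and $\operatorname{epi}f:=\{(x,\alpha):f(x)\le\alpha\}$.

- The *proximal subdifferential* $\partial^\pi f(x)$ consists of those $\xi$ for which the lower limit in (2) exceeds $-\infty$. For such $\xi$,
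$$d_-^2f(x|\xi)(u):=\liminf_{v\to u,\ t\to0^+}\frac{f(x+tv)-f(x)-t\langle\xi,v\rangle}{t^2}.$$
- We call $f$ *weakly convex near* $x$ if $f+r\|\cdot\|^2$ is convex on a ball about $x$ for some $r\ge0$. On that ball, for $0\le\theta\le1$,
$$f(y+\theta(y'-y))\le(1-\theta)f(y)+\theta f(y')+r\theta(1-\theta)\|y'-y\|^2. \tag{3}$$
- For $m\in\{0,1,\dots,\infty\}$ and a bounded self-adjoint operator $A$, $\lambda_{m+1}(A)$ is the infimum of all $\lambda$ such that $\langle Av,v\rangle\le\lambda\|v\|^2$ on some closed subspace of dimension $m+1$ (of infinite dimension if $m=\infty$). As usual, $\inf\emptyset=+\infty$.
- An *$m$-space* is a metric space of covering dimension at most $m$. Every metric space is an $\infty$-space, and subsets of $m$-spaces are $m$-spaces [10].

A family of sets is *discrete* if each point has a neighborhood meeting at most one member. We need three classical facts.

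**(T1)** If $L$ is an $m$-space and $V$ is a Hilbert space of dimension $m+1$, every continuous map from a closed subset of $L$ into the unit sphere of $V$ extends continuously to $L$, with values in that sphere. See [10] for $m<\infty$ and [9] for $m=\infty$.

**(T2)** Every open cover of a metric space has an open refinement that is a countable union of discrete families [18].

**(T3)** For an $m$-space with $m<\infty$, $m+1$ discrete families suffice in (T2) [17].

## 2. Second-order subderivatives for families.

Like the weak slope of Degiovanni and Marzocchi [8], the next notion is formulated on the epigraph.

**DEFINITION 2.1.** *Let $(x,\alpha)\in\operatorname{epi}f$ and $\xi\in X$. A real number $a$ is* $m$-admissible *at $(x,\alpha,\xi)$ if for each $\rho>0$ there is $\delta>0$ with the following property. Let $L$ be an $m$-space, let $\eta>0$, and let $(y,\beta,\zeta):L\to\operatorname{epi}f\times X$ and $\chi:L\to[0,1]$ be continuous with*

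$$\max\{\|y-x\|,|\beta-\alpha|,\|\zeta-\xi\|\}\le\delta\quad\text{on }L.$$

*Then there is a continuous $h:L\to\overline B(0,\rho)$ that vanishes wherever $\chi$ does and satisfies*

$$f(y+h)\le\beta+\langle\zeta,h\rangle+a\|h\|^2-\delta\chi+\eta\quad\text{on }L. \tag{4}$$

*The infimum of the $m$-admissible numbers is denoted by $d_m^2f(x,\alpha|\xi)$.*

One may always increase $a$ or decrease $\delta$, and only the values of $f$ near $x$ matter. For $W\subseteq X\times R\times X$, the phrase "$d_m^2f\le-c$ on $W$" refers to those $(x,\alpha,\xi)\in W$ with $f(x)\le\alpha$.

**PROPOSITION 2.2.** (i) *If $m=0$, or if $f$ is weakly convex near $x$, then $d_m^2f(x,\alpha|\xi)=-\infty$ unless $\alpha=f(x)$ and $\xi\in\partial^\pi f(x)$.*

(ii) *The number $d_0^2f(x,f(x)|\xi)$ equals the lower limit in* (2).

*Proof.* Suppose that every ball about $x$ contains a point $x'$ with

$$f(x')<\alpha+\langle\xi,x'-x\rangle+a'\|x'-x\|^2. \tag{5}$$

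This holds for every $a'$ if $\alpha>f(x)$ or $\xi\notin\partial^\pi f(x)$, and in any case for every $a'$ above the lower limit in (2). Given a small $\rho>0$, fix such an $x'$ in $B(x,\rho/2)$. For small $\delta\le\rho/2$, all data in Definition 2.1 satisfy

$$f(x')\le\beta+\langle\zeta,x'-y\rangle+a'\|x'-y\|^2-\delta. \tag{6}$$

If $m=0$, (T1) gives an open and closed set containing $\{\delta\chi\ge\eta\}$ and missing $\{\chi=0\}$. Put $h=x'-y$ on it and $h=0$ elsewhere. Then (4) holds with $a=a'$.

If (3) holds and $a$ is given, take $a'=-r-|a|$ and $h=\chi\cdot(x'-y)$. Then (3) and (6) give (4). This proves (i) and the inequality $\le$ in (ii).

Conversely, let $a$ be $0$-admissible at $(x,f(x),\xi)$. Take a single point for $L$, with data $(x,f(x),\xi)$, $\chi=1$, and $\eta<\delta$. We obtain arbitrarily small $h\ne0$ for which the quotient in (2) is less than $a$. $\square$

The use of (T1) to choose negative directions in the next proof follows [11].

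**PROPOSITION 2.3.** *If $f$ is $C^2$ near $x$, then*

$$d_m^2f(x,f(x)|\nabla f(x))=\tfrac12\lambda_{m+1}(\nabla^2f(x)).$$

*Proof.* Put $A=\nabla^2f(x)$. Let $2a>\lambda_{m+1}(A)$ and $\rho>0$. There are $b>0$, $t\in(0,\rho]$, and a closed subspace $V$ of dimension $m+1$ such that

$$\tfrac12\langle\nabla^2f(x')v,v\rangle\le(a-b)\|v\|^2\quad\text{for }v\in V,\ x'\in\overline B(x,2t).$$

Take $\delta=\min\{t,bt^2\}$. Given data as in Definition 2.1, let $w$ be the orthogonal projection of $\zeta-\nabla f(y)$ onto $V$. By (T1), extend $w/\|w\|$ from $\{\|w\|\ge\eta/t\}$ to a continuous field $v$ of unit vectors in $V$. Then $h=t\sqrt\chi\,v$ satisfies $\langle\nabla f(y)-\zeta,h\rangle\le\eta$, and Taylor's formula gives (4).

Now suppose that some $a$ with $2a<\lambda_{m+1}(A)$ were admissible. We may assume that $x=0$, $f(0)=0$, and $\nabla f(0)=0$. For each $\lambda<\lambda_{m+1}(A)$, the spectral subspace of $A$ for $(-\infty,\lambda]$ has finite dimension at most $m$. After increasing $a$ slightly, $A-2aI$ is therefore invertible, and its negative subspace $V$ has finite dimension at most $m$. Put $F=f-a\|\cdot\|^2$. Choose $\rho$ so that, within $\overline B(0,2\rho)$, we have $F<0$ on $V\setminus\{0\}$ and $F\ge0$ on $V^\perp$.

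For small $r\le\rho$, take $L=V\cap\overline B(0,r)$, $(y,\beta,\zeta)(z)=(z,f(z),2az)$, and $\chi(z)=1-\|z\|/r$. If $\eta$ is small, (4) and compactness give

$$F(z+h(z))\le F(z)-\delta\chi(z)+\eta<0\quad\text{for all }z\in L.$$

But $h$ vanishes on the relative boundary of $L$, so Brouwer's theorem gives $z$ with $z+h(z)\in V^\perp$. This is a contradiction. $\square$

## 3. Second-order conditions for continuous error bounds.

We allow the inequality itself to depend on the parameter. An *$m$-family* consists of an $m$-space $K$ and continuous maps $g,p:K\to X$, $t:K\to R$, and $\tau:K\to[0,+\infty)$ such that

$$f(g(z))\le\ell_z(g(z))+\tau(z),\qquad\text{where }\ell_z(x):=\langle p(z),x\rangle+t(z).$$

For $c>0$ and $\kappa>1/c$, its *test sets* are

$$T(z):=\Big\{(x,\ell_z(x)+b,p(z)+\xi):\ \|x-g(z)\|^2\le\kappa\tau(z),\ \ 0<b\le c\kappa\tau(z)-\frac{\|\xi\|^2}{4c}\Big\}.$$

The following is our main result. Its proof uses a series of squared distances, as in the Borwein–Preiss principle [5]. Approximate minimizers need not depend continuously on $z$, so we do not use them as centers. We move the centers by projections, as in Moreau's catching-up scheme [16].

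**THEOREM 3.1.** *Let $X$ be a Hilbert space, let $f:X\to(-\infty,+\infty]$ be l.s.c., and let $0\le m\le\infty$, $c>0$, and $\kappa>1/c$. Suppose that, for a given $m$-family, $d_m^2f\le-c$ on $T(z)$ for every $z\in K$. Then there is a continuous $s:K\to X$ such that*

$$f(s(z))\le\ell_z(s(z))\quad\text{and}\quad\|s(z)-g(z)\|^2\le\kappa\tau(z)\quad\text{for all }z\in K. \tag{7}$$

*Proof.* We may assume that $\tau>0$ everywhere, because a map satisfying (7) on $\{\tau>0\}$ extends continuously by $s=g$ on $\{\tau=0\}$.

Choose $0<c_0<c_1<c$ with $\gamma:=\sqrt c/c_0<\sqrt\kappa$, and a sequence $\sqrt\kappa=\gamma_0>\gamma_1>\cdots$ tending to $\gamma$. Put

$$\omega_j:=\gamma_j^2/\gamma_{j+1}^2-1,\qquad w_0:=c_0,\qquad w_n:=2^{-n}(c_1-c_0)\quad(n\ge1).$$

Then $\omega_j>0$, $\sum_j\omega_j<\infty$, $\sum_{n\ge0}w_n=c_1$, and $\gamma_j^2\ge1/c_0>1/c$.

*Step 1: a fixed cover.* Put $J(z,x,b,\xi):=(x,\ell_z(x)+b,p(z)+\xi)$. Let $M$ be the metric space of all $(z,x,b,\xi)$ with $f(x)\le\ell_z(x)+b$ and $J(z,x,b,\xi)\in T(z)$. The number $-c_1$ is $m$-admissible at every point of $J(M)$.

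For $\bar q=(\bar z,\bar x,\bar b,\bar\xi)\in M$, choose $\rho>0$ with $(\|\bar\xi\|+1)\rho+c_1\rho^2<\bar b/4$. Then choose a corresponding $\delta<\bar b/4$ in Definition 2.1 at $J(\bar q)$, with $a=-c_1$. Consider the closed neighborhood of $\bar q$ on which $b\ge\bar b/2$, $\|\xi\|\le\|\bar\xi\|+1$, and each component of $J$ is within $\delta$ of its value at $\bar q$.

By (T2), $M$ has an open cover $\bigcup_{i\ge0}\mathcal U_i$ such that each $\mathcal U_i$ is discrete and each member $U$ lies in one of these neighborhoods. Let $\rho_U,\delta_U$, and $b_U:=\bar b/2$ be the constants of that neighborhood. On the closure $\overline U$ in $M$ we have

$$b\ge b_U>\|\xi\|\rho_U+c_1\rho_U^2+\delta_U. \tag{8}$$

Put $\chi_U:=\min\{1,d_{M\setminus U}\}$, and fix a sequence $i(j)$ that takes every value infinitely often.

*Step 2: the iteration.* We construct continuous maps $x_j,y_j^n:K\to X$ $(n\ge0)$ and $b_j:K\to(0,+\infty)$, starting from $x_0=y_0^n=g$ and $b_0=\tau$. With

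$$R_j:=\sqrt{\frac{b_j}{c-c_1}},\qquad E_j:=b_j+\sum_nw_n\|x_j-y_j^n\|^2,$$

$$\xi_j:=2\sum_nw_n(y_j^n-x_j),\qquad D_j:=\gamma_j\sqrt{E_j},$$

they will satisfy

$$f(x_j)\le\ell_z(x_j)+b_j, \tag{9}$$

$$\|x_j-y_j^n\|\le2^{-n}R_j\quad(n\ge0), \tag{10}$$

$$\|y_j^0-y_{j-1}^0\|\le D_{j-1}-D_j\quad(j\ge1). \tag{11}$$

Assume this up to index $j$. By (10), the series converge locally uniformly, and $b_j\le E_j\le cR_j^2$. Since $\|x_j-y_j^0\|\le\sqrt{E_j/c_0}\le D_j$, (11) gives

$$\|x_j-y_k^0\|\le D_k\quad\text{for }k\le j. \tag{12}$$

In particular, $\|x_j-g\|^2\le D_0^2=\kappa\tau$. The Cauchy–Schwarz inequality gives $\|\xi_j\|^2\le4c_1(E_j-b_j)$, so

$$b_j+\frac{\|\xi_j\|^2}{4c}\le E_j\le\frac{D_0^2}{\gamma_j^2}\le c\kappa\tau.$$

Thus $\Phi_j(z):=(z,x_j(z),b_j(z),\xi_j(z))$ maps $K$ continuously into $M$.

For each $U\in\mathcal U_{i(j)}$, apply Definition 2.1 on $L=\Phi_j^{-1}(\overline U)$ with data $J\circ\Phi_j$, cutoff $\chi_U\circ\Phi_j$, and $\eta=\omega_jb_U$. Note that $\eta\le\omega_jE_j$ on $L$. These closed sets $L$ form a discrete family, and each resulting map vanishes off the open set $\Phi_j^{-1}(U)$. The maps therefore combine, with value zero elsewhere, into a continuous $h_j:K\to X$. Define the continuous maps

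$$\sigma_j:=\sum_{U\in\mathcal U_{i(j)}}\delta_U\,\chi_U\circ\Phi_j,\qquad x_{j+1}:=x_j+h_j,$$

$$b_{j+1}:=b_j+\langle\xi_j,h_j\rangle-c_1\|h_j\|^2-\sigma_j+\omega_jE_j.$$

Then $b_{j+1}>0$ by (8), and (9) for $j+1$ follows from (4). Let $y_{j+1}^n$ be the projection of $y_j^n$ onto $\overline B(x_{j+1},2^{-n}R_{j+1})$. It is continuous in $z$ and satisfies (10).

Expanding the squares gives

$$E_j':=b_{j+1}+\sum_nw_n\|x_{j+1}-y_j^n\|^2=(1+\omega_j)E_j-\sigma_j. \tag{13}$$

Write $\Delta_n=\|y_{j+1}^n-y_j^n\|$. A center that moves is projected radially onto the boundary of its ball. Hence

$$E_j'-E_{j+1}=\sum_nw_n\big(2^{1-n}R_{j+1}\Delta_n+\Delta_n^2\big). \tag{14}$$

Using $E_{j+1}\le cR_{j+1}^2$, $1/\gamma=c_0/\sqrt c$, and the term $n=0$ in (14), we find

$$\big(\sqrt{E_{j+1}}+\Delta_0/\gamma\big)^2\le E_{j+1}+2c_0R_{j+1}\Delta_0+c_0\Delta_0^2\le E_j'.$$

By (13), $\gamma_{j+1}^2E_j'\le D_j^2$. Therefore

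$$\Delta_0\le\gamma_{j+1}\Big(\sqrt{E_j'}-\sqrt{E_{j+1}}\Big)\le D_j-D_{j+1},$$

which is (11). This completes the construction.

*Step 3: $D_j(z)\to0$ for every $z$.* Fix $z$ and suppose otherwise. Since $D_j$ is nonincreasing, $E_j$ tends to some $E>0$. Then $R_j$ is bounded and bounded away from zero. By (13),

$$\sum_j\sigma_j+\sum_j(E_j'-E_{j+1})=E_0-E+\sum_j\omega_jE_j<\infty.$$

All terms on the left are nonnegative. Thus $\sigma_j\to0$, and (14) shows that $\sum_j\|y_{j+1}^n-y_j^n\|<\infty$ for each $n$.

By (10), the sequence $(x_j)$ stays within $2^{-n}\sup_jR_j$ of the convergent sequence $(y_j^n)_j$. As $n$ is arbitrary, $(x_j)$ is Cauchy. Dominated convergence in the series now shows that $\xi_j$ and $b_j$ converge, and $\lim b_j>0$ because $b_j=(c-c_1)R_j^2$. Since $f$ is l.s.c., $\Phi_j(z)$ converges to a point $q\in M$.

Choose $i$ and $U\in\mathcal U_i$ with $q\in U$. Along the infinitely many $j$ with $i(j)=i$,

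$$\sigma_j\ge\delta_U\chi_U(\Phi_j(z))\to\delta_U\chi_U(q)>0.$$

This contradicts $\sigma_j\to0$.

*Step 4: the limit.* By (12) and Step 3, $x_j$ converges pointwise to a map $s$ with $\|s-y_k^0\|\le D_k$ for all $k$. The case $k=0$ is the estimate in (7). Since $b_j\le E_j\to0$, (9) and lower semicontinuity give $f(s(z))\le\ell_z(s(z))$. Finally, $y_k^0$ and $D_k$ are continuous, so

$$\limsup_{z'\to z}\|s(z')-s(z)\|\le2D_k(z)\quad\text{for every }k.$$

Hence $s$ is continuous. $\square$

*Remark* 3.1. Dimension plays a role here similar to its role in Michael's selection theorem [15]. That theorem assumes lower semicontinuity of the solution map and connectivity properties of its values. Theorem 3.1 does not even assume that solutions exist. It also needs no compactness and no uniformity in the number $\delta$ of Definition 2.1.

The next result is a second-order counterpart, for families, of the characterization of error bounds by slopes in [2].

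**THEOREM 3.2.** *Let $W\subseteq X\times R\times X$ be open and let $c>0$. The following statements are equivalent:*

(i) *$d_m^2f\le-c$ on $W$.*

(ii) *For every $\kappa>1/c$ and every $m$-family whose test sets lie in $W$, some continuous $s$ satisfies* (7).

*Proof.* Theorem 3.1 shows that (i) implies (ii). Assume (ii), and fix $(x,\alpha,\xi)\in W$ with $f(x)\le\alpha$. Let $0<c'<c$, $1/c<\kappa<1/c'$, and $\rho>0$. Take $0<\tau_0\le\rho^2/\kappa$ and $\delta=(1-c'\kappa)\tau_0$. Data as in Definition 2.1 define an $m$-family by

$$g=y,\qquad\tau=\tau_0\chi,\qquad\ell_z(v)=\beta+\langle\zeta,v-y\rangle-\tau.$$

If $\tau_0$ is small, the test sets of all these families lie in $W$. Then $h=s-y$ satisfies $\|h\|^2\le\kappa\tau_0\chi$ and

$$f(y+h)-\beta-\langle\zeta,h\rangle\le-\tau_0\chi\le-c'\|h\|^2-\delta\chi.$$

So $-c'$ is admissible, and (i) follows. $\square$

To return to the unperturbed system, put, for $\Omega\subseteq X$ and $0<\epsilon\le+\infty$,

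$$W_c(\Omega,\epsilon):=\{(x,\alpha,\xi):x\in\Omega,\ \alpha>0,\ \alpha+\|\xi\|^2/(4c)<\epsilon\}.$$

**COROLLARY 3.3.** *Suppose that $d_m^2f\le-c<0$ on $W_c(\Omega,\epsilon)$, and let $\kappa>1/c$.*

(i) *Let $g$ and $\tau$ be continuous on an $m$-space, with $f(g)_+\le\tau$, $c\kappa\tau<\epsilon$, and $\overline B(g,\sqrt{\kappa\tau})\subseteq\Omega$. Then $(g,\tau)$ has a continuous error bound with constant $\kappa$.*

(ii) *If $f$ is finite and continuous, $\Omega=X$, and $m=\infty$, there is a continuous retraction $s$ of $\{x:c\kappa f(x)<\epsilon\}$ onto $S$ with $\|s(x)-x\|^2\le\kappa f(x)_+$.*

*Proof.* For (i), take $\ell_z=0$ in Theorem 3.1. For (ii), apply (i) to the inclusion map and $\tau=f_+$. $\square$

By Propositions 2.2 and 2.3, the hypothesis for a $C^2$ function is exactly

$$\lambda_{m+1}(\nabla^2f(x))\le-2c\quad\text{whenever }(x,f(x),\nabla f(x))\in W_c(\Omega,\epsilon).$$

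**COROLLARY 3.4.** *Let $\mu>0$ and $0<r_0,\epsilon\le+\infty$. Suppose that* (2) *holds whenever $x\in B(x_0,r_0)$, $f(x)>0$, $\xi\in\partial^\pi f(x)$, and $f(x)+\mu\|\xi\|^2/8<\epsilon$. Then*

$$d_S^2(u)\le\frac\mu2f(u)_+\quad\text{whenever }f(u)<\epsilon\text{ and }\|u-x_0\|+\sqrt{\mu f(u)_+/2}<r_0.$$

*Proof.* By Proposition 2.2, Corollary 3.3(i) applies with $m=0$, $c=2/\mu$, and a one-point parameter space. Let $\kappa$ decrease to $\mu/2$. $\square$

*Remark* 3.2. When $\epsilon\le r_0^2/(8\mu)$, this gives [20, Theorem 3.1] with its constant divided by four. That theorem also allows larger $\epsilon$ when $x_0\in S$. This case follows too, with the original constant: if $u\in B(x_0,r_0/2)$ and $f(u)\ge r_0^2/(8\mu)$, then $d_S^2(u)\le r_0^2/4\le2\mu f(u)$.

*Example* 3.1. Let $m<\infty$ and $f(x)=1-c\|x\|^2$ on $R^{m+1}$. Corollary 3.3 applies with $\Omega=X$ and $\epsilon=+\infty$. We take $\tau=f(g)_+$ throughout.

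(a) Since $d_S^2(0)=f(0)/c$, no constant below $1/c$ is possible.

(b) Let $g$ be the identity on $K=\overline B(0,c^{-1/2})$, which has dimension $m+1$. A map satisfying (1) would fix the boundary and omit the origin. This is impossible for every $\kappa$, so the dimension bound is sharp.

(c) For $m\ge1$, the constant $\kappa=1/c$ fails. Choose a continuous field of unit vectors $e(z)$, $0<z\le1$, accumulating at every unit vector as $z\to0$. Put $g(z)=c^{-1/2}ze(z)$ and $g(0)=0$. From $\|s\|^2\ge1/c$ and $\|s-g\|^2\le1/c-\|g\|^2$ we get $\langle s(z),e(z)\rangle\ge0$. Continuity then forces $s(0)=0\notin S$.

## 4. Pointwise conditions for weakly convex systems.

In this section $m<\infty$ and $c>0$. We show that, for weakly convex functions, it suffices to impose the condition of Wu and Ye on a subspace of dimension $m+1$. The subspace need not vary continuously with the point.

We begin with functions whose Hessian exists only almost everywhere. The idea of keeping critical points out of a small set by a linear perturbation comes from Morse theory; compare its use for Hessians by Šverák [19].

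**PROPOSITION 4.1.** *Let $B=B(0,r)$ be a ball in a Euclidean space $Y$, and put $P(v)=r^2-\|v\|^2$. Let $F$ have a Lipschitz gradient near $\overline B$, with $\lambda_{m+1}(\nabla^2F)\le-2c$ almost everywhere in $B$. For $0<c_1<c$ and $\theta>0$ there is a smooth $\tilde F$, with $|\tilde F-F|\le\theta$ on $\overline B$, that has the following property.*

*If $L$ is an $m$-space and $g:L\to B$, $\varphi:L\to[0,1]$ are continuous with $\tilde F(g)\le c_1P(g)$, then there is a continuous $s:L\to\overline B$ such that*

$$\tilde F(s)\le(1-\varphi)c_1P(s),\qquad s=g\ \text{ wherever }\varphi=0\text{ or }\tilde F(g)\le0.$$

*Proof.* Fix $c_2\in(c_1,c)$. The mollifications $F_\nu$ of $F$ are bounded in $C^2(\overline B)$ and converge uniformly to $F$, and $\nabla^2F_\nu\to\nabla^2F$ almost everywhere. Hence the measure of

$$Z_\nu:=\partial B\cup\{v\in\overline B:\lambda_{m+1}(\nabla^2F_\nu(v))\ge-2c_2\}$$

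tends to zero. The maps

$$p_\nu(v):=\nabla F_\nu(v)+2\,\frac{F_\nu(v)-\langle\nabla F_\nu(v),v\rangle}{r^2+\|v\|^2}\,v$$

have a common Lipschitz constant on $\overline B$, so the measure of $p_\nu(Z_\nu)$ also tends to zero. Choose a large $\nu$ and a small $p\notin p_\nu(Z_\nu)$ such that $\tilde F:=F_\nu-\langle p,\cdot\rangle$ is within $\theta$ of $F$. For $v\in\overline B$ and $t\in R$,

$$\tilde F(v)=tP(v)\ \text{ and }\ \nabla\tilde F(v)=-2tv\quad\Longrightarrow\quad v\notin Z_\nu, \tag{15}$$

because eliminating $t$ from these equations gives $p=p_\nu(v)$.

Let $\Psi$ be the l.s.c. function on $Y$ with epigraph

$$\{(v,t):v\in\overline B,\ t\ge0,\ \tilde F(v)\le tP(v)\}.$$

Thus $\Psi=(\tilde F/P)_+$ on $B$. We claim that, for some $c_*>0$,

$$d_m^2\Psi(v,t|\xi)\le-c_*\quad\text{if }(v,t)\in\operatorname{epi}\Psi,\ 0<t\le c_2,\ \|\xi\|\le c_*. \tag{16}$$

First consider $v\in B$, where $\Psi$ is locally weakly convex. If no $c_*$ worked for these points, Propositions 2.2 and 2.3 would give $v_k\in B$ with $0<\Psi(v_k)\le c_2$, $\nabla\Psi(v_k)\to0$, and $\liminf\lambda_{m+1}(\nabla^2\Psi(v_k))\ge0$. We may assume that $(v_k,\Psi(v_k))\to(v,t)$. Since $P\nabla\Psi=\nabla\tilde F-\Psi\nabla P$ at $v_k$, (15) gives $v\notin Z_\nu$. Then $v\in B$, and the Hessians converge to $(\nabla^2\tilde F(v)+2tI)/P(v)$. This matrix has $\lambda_{m+1}<0$ because $t\le c_2$, a contradiction.

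Next let $v\in\partial B$, so that $\tilde F(v)\le0$. We show that the subderivative in (16) is $-\infty$. If $\tilde F(v)<0$, then near $v$ the function $\Psi$ is the indicator function of $\overline B$, and Proposition 2.2 applies since $t>0$.

If $\tilde F(v)=0$, then $\nabla\tilde F(v)$ is not a multiple of $v$, by (15). So there is a unit vector $w$ along which, near $v$, $P$ increases and $\tilde F$ decreases at a rate of at least some $k>0$. Given $a\in R$, put $N=\|\xi\|+|a|+2$. For $(y,\beta)\in\operatorname{epi}\Psi$ near $(v,t)$ and $0\le\sigma\le\sigma_0$, with $\sigma_0\le1$ small, we have $0\le P(y+\sigma w)\le k/N$ and $\beta\ge N\sigma$. Consequently

$$\tilde F(y+\sigma w)\le\beta P(y)-k\sigma\le(\beta-N\sigma)P(y+\sigma w),$$

that is, $\Psi(y+\sigma w)\le\beta-N\sigma$. Taking $h=\sigma_0\chi w$ and a small $\delta\le\sigma_0$ shows that $a$ is admissible. This proves (16).

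Finally, put $\alpha=\Psi\circ g$, which is continuous and at most $c_1$, and let $\tau=\varphi\alpha/n$ for a large integer $n$. Apply Theorem 3.1 to $\Psi$ successively for $j=1,\dots,n$, with constants $c_*$ and $\kappa=2/c_*$ and the constant functions $\ell_z=\alpha(z)-j\tau(z)$. Each application starts from the previous output, and the first starts from $g$. In the test sets the levels lie in $(0,c_1+c_1/n]$ and $\|\xi\|^2\le8c_*c_1/n$, so (16) applies for large $n$. The last output satisfies $\Psi(s)\le(1-\varphi)\alpha$, and $s=g$ wherever $\varphi\alpha=0$. $\square$

**PROPOSITION 4.2.** *Let $G:X\to R$ have a Lipschitz gradient, and let $Y\subseteq X$ be a finite-dimensional subspace. Suppose that, for every $v$ near $\bar v$, the Hessian of $G(v+\cdot)|_Y$ at $0$ satisfies $\lambda_{m+1}\le-2c$ whenever it exists. Then $d_m^2G(\bar v,G(\bar v)|\nabla G(\bar v))\le-c$.*

*Proof.* Fix $0<c_0<c_1<c$, and let $\rho$ be so small that the hypothesis holds on $B(\bar v,3\rho)$. Put $\tau_0=c_1\rho^2/2$ and $\delta=\min\{\rho,(1-c_0/c_1)\tau_0\}$. Given data as in Definition 2.1, set $\tau=\tau_0\chi$ and

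$$F_z(v):=G(y(z)+v)-G(y(z))-\langle\zeta(z),v\rangle+\tau(z)\qquad(v\in Y).$$

Let $e_0=0$ and $e_{k+1}=2e_k+7\theta$, where $\theta>0$ is so small that $e:=e_{m+1}\le\min\{\tau_0,\eta/2\}$.

The map $z\mapsto F_z$ is continuous for the uniform norm on $Y\cap\overline B(0,\rho)$. By (T3), $L$ is covered by discrete families $\mathcal U_0,\dots,\mathcal U_m$ of nonempty open sets, on whose closures this map oscillates by at most $\theta$. The same then holds for $\tau(z)=F_z(0)$. Choose continuous $\varphi_k:L\to[0,1]$, vanishing off $\bigcup\mathcal U_k$, with $\max_k\varphi_k=1$.

Starting from $h_0=0$, we construct continuous $h_k:L\to Y\cap\overline B(0,\rho)$ with

$$F_z(h_k(z))_++c_1\|h_k(z)\|^2\le\tau(z)+e_k. \tag{17}$$

Given $h_k$ and $U\in\mathcal U_k$, fix $z'\in U$. Apply Proposition 4.1 to $F=F_{z'}-e_k-2\theta$, with the radius $r\le\rho$ defined by $c_1r^2=\tau(z')+e_k+2\theta$. Its hypothesis holds by Rademacher's theorem. For $z\in\overline U$,

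$$F_z-e_k-4\theta\le\tilde F\le F_z-e_k,\qquad \tau(z)+e_k+\theta\le c_1r^2\le\tau(z)+e_k+3\theta. \tag{18}$$

By (17) and (18), $\tilde F(h_k)_+<c_1P(h_k)$ on $\overline U$. Let $h_{k+1}$ on $\overline U$ be the map given by Proposition 4.1 for $g=h_k$ and $\varphi=\varphi_k$. Outside these sets put $h_{k+1}=h_k$. The result is continuous, since the family is discrete and $\varphi_k=0$ on $\overline U\setminus U$. By (18), it satisfies (17) with index $k+1$, and moreover:

- $F_z(h_{k+1}(z))\le e_{k+1}$ if $\varphi_k(z)=1$;
- $h_{k+1}(z)=h_k(z)$ if $F_z(h_k(z))\le e_k$.

Thus $h:=h_{m+1}$ vanishes wherever $\tau=0$, and it satisfies $F_z(h)\le e$ and $c_1\|h\|^2\le\tau+e$ everywhere. Since $G(y)\le\beta$,

$$G(y+h)-\beta-\langle\zeta,h\rangle+c_0\|h\|^2\le e-\tau+\frac{c_0}{c_1}(\tau+e)\le\eta-\delta\chi.$$

So $-c_0$ is admissible for every $c_0\in(0,c)$. $\square$

**THEOREM 4.3.** *Let $X$ be a Hilbert space, let $m<\infty$ and $c>0$, and let $f$ be l.s.c. and weakly convex near each point where it is finite. Let $W\subseteq X\times R\times X$ be open and let $C\subseteq X$ be compact. Suppose that, whenever $\xi\in\partial^\pi f(x)$ and $(x,f(x),\xi)\in W$, there is a subspace $V$ of dimension $m+1$ such that*

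$$u\in C\quad\text{and}\quad d_-^2f(x|\xi)(u)\le-c\quad\text{for every unit vector }u\in V. \tag{19}$$

*Then $d_m^2f\le-c$ on $W$. Consequently, for $\kappa>1/c$, every $m$-family whose test sets lie in $W$ has a continuous solution satisfying* (7).

*Proof.* By Proposition 2.2, we need only consider points $(\bar x,f(\bar x),\bar\xi)\in W$ with $\bar\xi\in\partial^\pi f(\bar x)$. After setting $f=+\infty$ outside a small closed ball about $\bar x$ and shrinking $W$, we may assume that (3) holds on $X$. Take $\lambda>0$ with $1/(2\lambda)\ge r+c$, and form the Moreau envelope

$$G(v):=\min_x\Big\{f(x)+\frac{\|v-x\|^2}{2\lambda}\Big\}.$$

The following facts reduce to the convex case [3] by completing the square. The minimizer $\Pi(v)$ is unique and Lipschitz in $v$, and $\nabla G(v)=(v-\Pi(v))/\lambda$. Also, $x=\Pi(v)$ if and only if $(v-x)/\lambda\in\partial^\pi f(x)$.

Put $\bar v=\bar x+\lambda\bar\xi$, so that $\Pi(\bar v)=\bar x$. The function $f\circ\Pi=G-\frac\lambda2\|\nabla G\|^2$ is continuous. Hence $(\Pi(v),f(\Pi(v)),\nabla G(v))\in W$ for $v$ near $\bar v$.

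Let $0<c'<c$, and let $\Lambda>0$ be a Lipschitz constant of $\nabla G$. Choose a finite-dimensional subspace $Y$ with $d_Y\le(c-c')/\Lambda$ on $C$. For $v$ near $\bar v$, the quotients

$$q_t(u):=t^{-2}\big[G(v+tu)-G(v)-t\langle\nabla G(v),u\rangle\big]$$

satisfy $\|\nabla q_t(u)\|\le\Lambda\|u\|$. We also have $G(v+h)-G(v)\le f(\Pi(v)+h)-f(\Pi(v))$. So, for each unit vector $u$ in the subspace $V$ given by (19) at $(\Pi(v),\nabla G(v))$,

$$\liminf_{t\to0^+}q_t(u)\le-c\qquad\text{and}\qquad\liminf_{t\to0^+}q_t(u')\le-c',$$

where $u'$ is the orthogonal projection of $u$ onto $Y$. In particular $0<\|u'\|\le1$, so the projection of $V$ has dimension $m+1$. Proposition 4.2 therefore applies with $c'$. As $c'$ is arbitrary, $d_m^2G(\bar v,G(\bar v)|\bar\xi)\le-c$.

It remains to return to $f$. Fix $0<c'<c$ and $\rho>0$. Choose $\rho'>0$ with $\Pi(\overline B(\bar v,2\rho'))\subseteq\overline B(\bar x,\rho/2)$. Let $\delta'\le\min\{1,\rho'\}$ correspond to $G$, $-c'$, and $\rho'$ in Definition 2.1. For data $(y,\beta,\zeta,\chi,\eta)$ for $f$, put

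$$v=y+\lambda\zeta,\qquad\beta'=\beta+\tfrac\lambda2\|\zeta\|^2.$$

Then $G(v)\le\beta'$. If $\delta\le\min\{\delta',\rho/2\}$ is small, $(v,\beta',\zeta)$ lies within $\delta'$ of $(\bar v,G(\bar v),\bar\xi)$. Let $k$ be the displacement given by Definition 2.1 for these data and the cutoff $(\chi-\eta)_+$. Put $h=\Pi(v+k)-y$. Then $\|h\|\le\rho$, and expanding the square in the definition of $G$ gives

$$f(y+h)-\beta-\langle\zeta,h\rangle=\big[G(v+k)-\beta'-\langle\zeta,k\rangle\big]-\frac{\|k-h\|^2}{2\lambda}. \tag{20}$$

With $c''=c'/(1+2\lambda c')$, the right side is at most

$$-c'\|k\|^2-\frac{\|k-h\|^2}{2\lambda}-\delta\chi+2\eta\le-c''\|h\|^2-\delta\chi+2\eta.$$

Let $\varphi=\min\{1,\chi/\eta\}$. Where $\varphi<1$ we have $k=0$ and $\delta\chi\le\eta$, and the right side of (20) is at most $-\|h\|^2/(2\lambda)$. There (3) gives

$$f(y+\varphi h)\le\beta+\langle\zeta,\varphi h\rangle-\varphi\Big(\frac1{2\lambda}-r\Big)\|h\|^2\le\beta+\langle\zeta,\varphi h\rangle-c\|\varphi h\|^2.$$

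Thus $\varphi h$ vanishes wherever $\chi$ does and satisfies (4) with $a=-c''$ and tolerance $2\eta$. Since $\eta$ is arbitrary, $-c''$ is admissible. Letting $\lambda\to0$ and $c'\to c$ proves the first assertion. The second follows from Theorem 3.1. $\square$

*Remark* 4.1. In $R^n$ one may take the unit sphere for $C$, so compactness is no restriction. In general $C$ may be chosen locally, because the inequality $d_m^2f\le-c$ is local. We do not know whether compactness can be dropped in infinite dimensions when $m\ge1$.

For $C^2$ systems on $R^n$, we obtain a continuous version of the global case of [20, Theorem 3.7].

**COROLLARY 4.4.** *Let $f=\max\{f_1,\dots,f_q\}$ with $f_i\in C^2(R^n)$, and put $I(x)=\{i:f_i(x)=f(x)\}$. Suppose that for each $x\notin S$ there is a subspace $V$ of dimension $m+1$ such that*

$$\langle\nabla f_i(x)-\nabla f_j(x),u\rangle=0,\qquad\langle\nabla^2f_i(x)u,u\rangle\le-2c\|u\|^2$$

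*for all $u\in V$ and $i,j\in I(x)$. Then, for each $\kappa>1/c$ and each continuous $g$ from an $m$-space into $R^n$, the pair $(g,f(g)_+)$ has a continuous error bound with constant $\kappa$.*

*Proof.* The function $f$ is locally weakly convex, and $\partial^\pi f(x)$ is the convex hull of the active gradients [20, Proposition 3.5]. Taylor's formula gives (19). Apply Theorem 4.3 with $W=W_c(R^n,+\infty)$, and then Corollary 3.3. $\square$

*Example* 4.1. Let $f_i(x)=\langle Q_ix,x\rangle+\langle b_i,x\rangle+a_i$ for $i=1,\dots,q$. Suppose that $\langle Q_iu,u\rangle\le-c\|u\|^2$ for all $i$ on a common subspace of dimension $m+q$. Equality of the directional derivatives imposes at most $q-1$ linear conditions. Hence Corollary 4.4 applies for all $b_i$ and $a_i$, and no common eigenvector is needed.

*Example* 4.2. Weak convexity cannot be omitted from Theorem 4.3 when $m\ge1$. Let $f(x)=1-|x|$ on $R$, $c=1/16$, and $W=W_c(R,2)$. Every proximal subgradient has norm $1$, so (19) is never required. The family $g(z)=z$, $\tau(z)=1-|z|$, $\ell_z=0$ on $[-1,1]$ has its test sets in $W$ when $16<\kappa<32$. A continuous error bound would give a path from $-1$ to $1$ in $S=\{x:|x|\ge1\}$, which is impossible.
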